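# How Much Prediction Gain Can Explanation Metrics Miss? Sharp Limits for Personalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is given personal attributes, one may expect a large gain in accuracy to leave some trace in the quality of its explanations. Cornelis et al. (2026) proved this for additive regression: if sufficiency and comprehensiveness are unchanged, so is the prediction error. They left general models open. We show that the implication fails, and we determine by how much. Consider Bayes optimal regressors on $t$ independent features, and suppose that both metrics are exactly unchanged in every group. If the explanation is a fixed set of features, personalization can double $R^2$ and no more. If it selects $r$ features separately for each individual, the largest possible factor is $\Theta_r(t^r)$, and Shapley values attain this order. If it selects half of the features, the factor is at least exponential in $t$. The upper bound holds for every explanation method and every product distribution. It follows from a Poincaré inequality in which the resampled coordinates depend on the input. We prove this inequality with the optimal power of the dimension.

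## 1 Introduction

Clinical models are often personalized with attributes such as age or sex. Patients who disclose these attributes have reason to expect better predictions, and clinicians need to know whether the explanations remain faithful. An audit of personalization therefore involves both prediction and explanation, and it matters what one reveals about the other.

Cornelis et al. (2026) showed that explanation quality can change while accuracy stays fixed. Their Theorem 4.4 gives a positive result in the other direction. In a linear model with independent inputs, zero benefit in sufficiency and in incomprehensiveness forces zero benefit in prediction. They ask whether this extends to general models.

Their proof uses two properties: the model has no interactions, and the important features are the same for everyone. Attribution methods used in practice rank the features separately at each input. We remove both restrictions and ask: *if no group sees any change in either explanation metric, how much can prediction have improved?*

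**Contributions.** Let $R_0^2$ and $R_p^2$ be the fractions of variance explained by the generic and personalized models.

1. We answer the open question in the negative. With Shapley explanations of size $r$, one binary attribute that enters additively can raise $R^2$ from $O_r(t^{-r})$ to $1$ without changing either metric in either group (Section 4).
2. We bound the variance of any function of $n$ independent variables by $C_r(\mathrm{Comp}+n^{r-1}\mathrm{Suff})$, for any input-dependent explanation of size $r$. The exponent $r-1$ is optimal (Section 5).
3. We deduce that the order $t^r$ in our example is the worst possible, over all product distributions, models and explanation methods (Section 5).

| Model | Explanation | Largest $R_p^2/R_0^2$ with both metrics unchanged |
|---|---|---|
| Additive | Fixed set | $1$ (Cornelis et al., 2026) |
| Arbitrary | Fixed set | $2$ |
| Arbitrary | Input-dependent, fixed size $r$ | $\Theta_r(t^r)$ |
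| Arbitrary | Input-dependent, size $t/2$ | Between $\exp(\Omega(t))$ and $\exp(O(t\log t))$ |

## 2 Related Work

**Personalization.** Monteiro Paes et al. (2022) introduced the Benefit of Personalization (BoP), and Suriyakumar et al. (2023) documented groups that personalization harms. Cornelis et al. (2026) extended the BoP to the sufficiency and comprehensiveness metrics of DeYoung et al. (2020). To our knowledge, their additive theorem is the only earlier result that controls the prediction benefit by these two explanation benefits.

**Theory of Explanation Metrics.** Bharti et al. (2024) relate sufficient and necessary sets at a single input. Edin et al. (2024) show through small examples that the attainable scores depend on the model, which makes comparisons between models unreliable. Jethani et al. (2021) and Rong et al. (2022) observe that an input-dependent mask can itself carry information. Our examples exploit a related selection effect, and our upper bound limits its size. Karakulev and Singh (2026) bound the error in global feature importance by the prediction error, which concerns a different quantity and the opposite direction.

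**Link to Variance and Correlation Inequalities.** For a fixed set of features, our variance bound is the two-block inequality of Efron and Stein (1981). Its proof uses orthogonality, which is lost when the set depends on the input. We use instead the inequality of van den Berg and Kesten (1985) and Reimer (2000), in the general form of Goldstein and Rinott (2007). Goldstein and Rinott (2018) handle approximate witnesses by enlarging the events. We follow that idea and control the enlargement independently of the dimension.

## 3 Background: Benefits in Prediction and Explanation

Let $\mathbf X=(X_1,\dots,X_t)$ be features and $\mathbf S=(S_1,\dots,S_k)$ binary group attributes. As in the additive theorem, all $n=t+k$ inputs are independent. The outcome $Y$ has finite, positive variance. The generic and personalized models are
$$h_0=\mathbb E[Y\mid \mathbf X],\qquad h_p=\mathbb E[Y\mid \mathbf X,\mathbf S].$$
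Thus $R_0^2=\operatorname{Var}h_0/\operatorname{Var}Y$ and $R_p^2=\operatorname{Var}h_p/\operatorname{Var}Y$. We write $\|\cdot\|$ for the $L^2$ norm.

**Cost for Explainability.** For a function $f$ of independent inputs $Z_1,\dots,Z_n$ and a set $U\subseteq[n]$, put
$$f_U=\mathbb E[f\mid Z_U],\qquad \mathsf E_Uf=f_{[n]\setminus U}.$$
The first operation keeps the inputs in $U$ and the second removes them. This is the notion of removal used in the proof of the additive theorem.

**Definition 3.1 (Explanation metrics).** An *explanation of size $r\ge1$* is a measurable map $J$ from inputs to sets of $r$ coordinates. It is *fixed* if the map is constant. Write $f_J(z)=f_{J(z)}(z)$ and $\mathsf E_Jf(z)=(\mathsf E_{J(z)}f)(z)$, so the selected set is held fixed during averaging. Then
$$\mathrm{Suff}(f,J)=\mathbb E(f-f_J)^2,\qquad \mathrm{Comp}(f,J)=\mathbb E(f-\mathsf E_Jf)^2.$$

**Benefit of Personalization.** Let $J_0$ and $J_p$ be explanations of size $r\le t$ for $h_0(\mathbf X)$ and $h_p(\mathbf X,\mathbf S)$. With a subscript $s$ denoting conditioning on $\mathbf S=s$, the group benefits are
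$$
\begin{aligned}
\text{G-BoP}_P(s)&=\mathbb E_s(Y-h_0)^2-\mathbb E_s(Y-h_p)^2,\\
\text{G-BoP}_{\rm suff}(s)&=\mathrm{Suff}_s(h_0,J_0)-\mathrm{Suff}_s(h_p,J_p),\\
\text{G-BoP}_{\rm incomp}(s)&=\mathrm{Comp}_s(h_p,J_p)-\mathrm{Comp}_s(h_0,J_0).
\end{aligned}
$$
We write $\mathrm{BoP}$ for their population averages. In particular, $\mathrm{BoP}_P=\operatorname{Var}h_p-\operatorname{Var}h_0$.

**Definition 3.2 (Invisible personalization).** Personalization is *invisible* if $\text{G-BoP}_{\rm suff}(s)=\text{G-BoP}_{\rm incomp}(s)=0$ for every group $s$. Let $\Lambda(t,k,r)$ be the smallest constant such that invisibility implies $R_p^2\le\Lambda R_0^2$, for all distributions and explanations as above.

**Explanation Method in the Examples.** The Shapley value $\phi_i(f,z)$ averages $f_{U\cup\{i\}}(z)-f_U(z)$, where $U$ is the set preceding $i$ in a uniformly random order. The *Shapley explanation* selects the $r$ largest values of $|\phi_i|$. Ties go to the lowest index, with features listed before attributes.

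All inputs in our theorems' constructions are uniform on $\{-1,1\}$, so the models are multilinear polynomials. Shapley values then divide each monomial equally among its variables. They coincide with Integrated Gradients of the polynomial from the zero baseline (Owen, 1972; Sundararajan et al., 2017), and removal coincides with masking by zero. The constructions therefore apply to that method too.

## 4 Prediction Gains That Leave Explainability Unchanged

This section gives three constructions with increasingly large gains. Proofs are in Appendix A.

**Fixed Explanations Miss a Factor of Two.** Interactions already break the additive theorem, but their effect alone is limited.

**Theorem 4.1.** *If $J_0$ and $J_p$ are fixed and personalization is invisible, then $R_p^2\le2R_0^2$. For every $t\ge2r$, there is such an instance with Shapley explanations, $R_0^2=1/2$ and $R_p^2=1$.*

**Example 1.** Take $Y=X_1X_2+S_1$ and $r=1$. The generic explanation selects $X_1$ and the personalized one selects $S_1$. Both metrics equal $1$ for both models in both groups, while the prediction error falls from $1$ to $0$.

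**Individual Explanations Can Miss Almost All of the Signal.** Once the selected set may vary, there is no bound independent of the dimension. The attribute does not even need to interact with the features.

**Theorem 4.2.** *Fix $r\ge1$. For all sufficiently large $t$, there is an outcome $Y=g(\mathbf X)+\beta S_1$ for which personalization is invisible under Shapley explanations of size $r$, and*
$$R_p^2=1,\qquad R_0^2\le(1+o(1))\Big(\frac{8r}{t}\Big)^r.$$
*Every group has prediction benefit $\beta^2=(1-o(1))\operatorname{Var}Y$.*

The function $g$ is concentrated on a product of Hamming codes. This set has small probability, so $g$ has small variance. However, every input is within $r$ bit flips of the set, and at a typical input the Shapley values identify exactly those bits. The generic model therefore has large comprehensiveness while predicting almost nothing. The personalized model earns the same score from a predictive attribute.

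**Example 2.** With $r=1$ and $t=1024$, this construction raises $R^2$ from below $0.004$ to $1$.

**Keeping Half of the Features Can Miss an Exponential Factor.** Cornelis et al. (2026) keep or remove half of the features in their experiments. At that size, it is enough for the generic model to be a monotone function of the feature average.

**Theorem 4.3.** *Let $t=2r$ be sufficiently large and let $k=2$. There is an outcome for which $h_0$ is a nondecreasing, $8$-Lipschitz function of $t^{-1}\sum_iX_i$, personalization is invisible under Shapley explanations of size $r$, and*
$$R_p^2=1,\qquad R_0^2\le2\exp(-t/128).$$

## 5 Limits on the Gain That Explanations Can Miss

To show that Theorem 4.2 is optimal, we need to bound the variance of the personalized model by its two explanation metrics. Proofs are in Appendices B and C.

### 5.1 A Poincaré Inequality for Input-Dependent Explanations

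If both metrics are small, then at most inputs the selected features reproduce the prediction, and so do the remaining features. The next theorem shows that the model must then be nearly constant.

**Theorem 5.1.** *Let $Z_1,\dots,Z_n$ be independent, let $f(Z)\in L^2$, and let $J$ be any explanation of size $r$. Then*
$$\operatorname{Var}f\le K\left[\mathrm{Comp}(f,J)+\binom{n-1}{r-1}\mathrm{Suff}(f,J)\right],$$
*where*
$$K=\min\left\{C_r,\ \Big(2^r\tbinom nr\Big)^{C\log(2r)}\right\}.$$
*Here $C_r$ depends only on $r$, and $C$ is an absolute constant.*

The proof first shows that $f$ barely exceeds one of its upper quantiles. An input near this level then has two disjoint approximate witnesses, $J$ and its complement. Reimer's inequality forces the probability $p$ of being near that level to satisfy roughly $p\le p^2$, so $p$ must be large. The same holds for the lower quantile, so the two levels are close.

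For fixed explanations, the inequality holds with both coefficients equal to $1$. For input-dependent explanations, the weight $n^{r-1}$ cannot be reduced.

**Theorem 5.2.** *Fix $r\ge2$. For all sufficiently large $n$, there are a function $f$ on the uniform cube $\{-1,1\}^n$ and an explanation $J$ of size $r$ with*
$$\operatorname{Var}f\ge1,\qquad \mathrm{Suff}(f,J)+\mathrm{Comp}(f,J)=O_r(n^{1-r}).$$

### 5.2 Consequences for Personalization

Theorem 5.1 gives a replacement for the additive theorem that holds for general models. It also covers nonzero explanation benefits.

**Corollary 5.3.** *Put $N=\binom{t+k-1}{r-1}$, and take $K$ from Theorem 5.1 with $n=t+k$. For all explanations of size $r$,*
$$\operatorname{Var}h_p\le K\left[\Big(\tbinom tr+2^{r+2}N\Big)\operatorname{Var}h_0+\mathrm{BoP}_{\rm incomp}-N\,\mathrm{BoP}_{\rm suff}\right].$$
*Consequently, for fixed $r$ and $t\to\infty$, uniformly over $1\le k\le t$,*
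$$\Lambda(t,k,r)=\Theta_r(t^r).$$
*For even $t\to\infty$, we have $\exp(\Omega(t))\le\Lambda(t,2,t/2)\le\exp(O(t\log t))$.*

*Remark.* Independence cannot be dropped. If $Y=S_1=S_2$ is independent of $\mathbf X$ and $J_p=\{S_1\}$, then both metrics vanish for both models, while $R_0^2=0$ and $R_p^2=1$.

## Concluding Remarks

The link between explanation benefit and prediction benefit survives interactions with a loss of a factor of two. Choosing the explanation separately for each individual raises the loss to order $t^r$. Equal explanation scores therefore give little assurance that a personal attribute is dispensable, even with unlimited audit data and Bayes optimal models.

**Limitations & Future Work.** Our bounds match for each fixed $r$, but the constant $C_r$ from the proof is very large. For $r=t/2$, a factor $\log t$ remains in the exponent. The examples are worst cases, and we make no claim about how often trained models resemble them. We treat squared loss only.

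## A Proofs for the Constructions

We use the Hoeffding decomposition $f=\sum_Uf^U$ (see Efron and Stein, 1981). Its terms are orthogonal, $f^U$ depends only on $Z_U$, and $f_I=\sum_{U\subseteq I}f^U$.

For each fixed set $I$, we have $\|f-\mathsf E_If\|^2\le\operatorname{Var}f$. Summing over the possible sets shows that an explanation of size $j$ on $t$ inputs satisfies
$$\mathrm{Comp}(f,J)\le\binom tj\operatorname{Var}f.\tag{1}$$

### A.1 Proof for Theorem 4.1

For fixed $J$,
$$\mathrm{Suff}(f,J)=\sum_{U\not\subseteq J}\|f^U\|^2,\qquad \mathrm{Comp}(f,J)=\sum_{U\cap J\ne\emptyset}\|f^U\|^2.$$
Every nonempty $U$ appears in one or both sums. Hence $\operatorname{Var}f\le\mathrm{Suff}+\mathrm{Comp}\le2\operatorname{Var}f$. Invisibility makes the middle quantity equal for $h_0$ and $h_p$, which proves the bound.

For equality, take $Y=X_1\cdots X_{r+1}+S_1X_{r+2}\cdots X_{2r}$. Then $h_0$ is the first monomial and $h_p=Y$. Variables in the two monomials have Shapley magnitudes $1/(r+1)$ and $1/r$, respectively. So $J_0=\{X_1,\dots,X_r\}$, and $J_p$ consists of the variables of the second monomial. All four squared differences in the explanation metrics equal $1$ at every input. ∎

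### A.2 Proof for Theorem 4.2

**Construction.** Let $M=2^\ell$ be the largest power of two with $1+r(M-1)\le t$. Then $M>t/(2r)$, and we may assume $M\ge4$.

A *block* consists of $M-1$ bits indexed by the nonzero vectors $v\in\mathbb F_2^\ell$. Its Hamming syndrome is $\sigma(x)=\sum_{v:x_v=-1}v$. The syndrome is uniform on $\mathbb F_2^\ell$, and flipping bit $v$ adds $v$ to it. Put
$$\psi(x)=\mathbf 1\{\sigma(x)=0\}-\frac1M=\frac1M\sum_{w\ne0}\ \prod_{v:\langle w,v\rangle=1}x_v.$$
Every monomial here has degree $M/2$.

Label one feature $X_0$, form $r$ blocks from the others, and leave any remaining inputs unused. Define
$$g=X_0\prod_{a=1}^r\psi(X^{(a)}).$$
Then $|g|\le1$, $\operatorname{Var}g\le M^{-r}$, and $g$ is homogeneous of degree $D=1+rM/2>r$. Writing $x^{\oplus i}$ for $x$ with bit $i$ flipped, homogeneity gives
$$\phi_i(g,x)=\frac{g(x)-g(x^{\oplus i})}{2D},\qquad|\phi_i(g,x)|\le\frac1D.\tag{2}$$

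**The generic explanation.** With probability $(1-1/M)^r=1-o(1)$, all $r$ syndromes are nonzero. On this event $|g|=M^{-r}$, and single flips have the following effects:

- Flipping the bit indexed by its block's syndrome changes $g$ by $M^{1-r}$ in absolute value.
- Flipping $X_0$ changes $g$ by $2M^{-r}<M^{1-r}$.
- Every other flip leaves $g$ unchanged.

By (2), $J_0$ consists of the $r$ bits indexed by the syndromes. Therefore $|\mathsf E_{J_0}g|=(1/2-1/M)^r$ on this event, and
$$\mathrm{Comp}(g,J_0)\ge(1-o(1))4^{-r}.$$

Let $J'$ select the top $r-1$ Shapley features of $g$, with $J'=\emptyset$ if $r=1$. By (1), $\mathrm{Comp}(g,J')\le t^{r-1}M^{-r}=o(1)$. We can thus choose $\beta>0$ with
$$\beta^2=\mathrm{Comp}(g,J_0)-\mathrm{Comp}(g,J')\ge(1-o(1))4^{-r}.$$

Set $Y=g+\beta S_1$, so that $h_0=g$ and $h_p=Y$. The features keep their Shapley values, and $S_1$ receives magnitude $\beta$. For large $t$ we have $\beta>1/D$, so $J_p=J'\cup\{S_1\}$ at every input.

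**Explanation (sufficiency).** Since $D>r$, we have $g_U=0$ whenever $|U|\le r$. Hence
$$h_0-(h_0)_{J_0}=g=h_p-(h_p)_{J_p}$$
at every input, and the sufficiency benefit is zero in every group.

**Explanation (incomprehensiveness).** We have $h_p-\mathsf E_{J_p}h_p=\beta S_1+(g-\mathsf E_{J'}g)$. Flipping $X_0$ preserves all Shapley magnitudes of $g$. It therefore preserves $J'$ and negates $g-\mathsf E_{J'}g$. So this last function has mean zero, and it is independent of $\mathbf S$. For every $s$,
$$\mathrm{Comp}_s(h_p,J_p)=\beta^2+\mathrm{Comp}(g,J')=\mathrm{Comp}_s(h_0,J_0).$$

**Prediction.** Each group gains $\beta^2$, and $R_0^2\le M^{-r}/\beta^2\le(1+o(1))(8r/t)^r$. ∎

For Example 2, take $r=1$ and $M=1024$. Then $\beta^2\ge(1-1/M)/4$ and $\operatorname{Var}g=(1-1/M)/M$, so $R_0^2\le4/M$.

### A.3 Proof for Theorem 4.3

**The generic model.** Let $\rho$ be the continuous odd function that is $0$ on $[0,1/8]$, linear on $[1/8,1/4]$, and $1$ on $[1/4,1]$. Put $g(x)=\rho(\bar x)$, where $\bar x=t^{-1}\sum_ix_i$. Then $\mathbb Eg=0$, and Hoeffding's inequality gives $\operatorname{Var}g\le2\exp(-t/128)$.

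One flip changes $g$ by at most $16/t$, and $g$ is nondecreasing. Hence $0\le x_i(g_{U\cup\{i\}}-g_U)\le8/t$ for $i\notin U$. For $U=\emptyset$ this quantity equals $\mathbb E[g\bar X]>0$. Thus
$$0<x_i\phi_i(g,x)\le8/t.\tag{3}$$

**The generic explanation.** With probability $1-o(1)$, we have $0<|\bar x|\le1/16$. At such an input, $\sum_i\phi_i=g(x)-\mathbb Eg=0$. Coordinates of equal sign have equal Shapley values. By (3), those of the minority sign therefore have strictly larger magnitude.

Suppose $\bar x>0$, the other case being symmetric. Then $J_0$ contains all negative coordinates. The coordinates outside $J_0$ sum to $t/2$, and those inside sum to at most $-7t/16$. A resampled half has sum in $[-t/8,t/8]$ with probability $1-o(1)$. So, uniformly over these inputs,
$$g=0,\qquad g_{J_0}=-1+o(1),\qquad\mathsf E_{J_0}g=1-o(1).$$
Since $|g|\le1$, both $\mathrm{Suff}(g,J_0)$ and $\mathrm{Comp}(g,J_0)$ equal $1+o(1)$.

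**The personalized model.** Let $I=[r-1]$, and choose $I'\subseteq[t]\setminus I$ of even size at least $r$. Choose $\lambda_i\in\{\pm1,\pm2\}$ for $i\in I$ with $\sum_i\lambda_i=0$. Define
$$q=\frac14+\sum_{i\in I}\lambda_iX_i,\qquad\chi=\prod_{i\in I'}X_i,\qquad Y=g+aS_1q+bS_2\chi,$$
where $a,b>0$ satisfy
$$a^2\|q\|^2=\mathrm{Comp}(g,J_0)-\|g-\mathsf E_Ig\|^2,\qquad b^2=\mathrm{Suff}(g,J_0)-\|g-g_I\|^2.\tag{4}$$
The subtracted terms are at most $\operatorname{Var}g$, so both right-hand sides are $1+o(1)$. Hence $a=\Theta(r^{-1/2})$ and $b=\Theta(1)$. Again $h_0=g$ and $h_p=Y$.

The Shapley magnitude of $S_1$ is $a\,|\frac14+\frac12\sum_i\lambda_iX_i|\ge a/4$. Each feature in $I$ has magnitude at least $a/2-8/t$. Every other input has magnitude at most $b/r+8/t=o(a)$. For large $t$, it follows that $J_p=I\cup\{S_1\}$ at every input.

**Explanation (sufficiency).** The difference $h_p-(h_p)_{J_p}$ equals $(g-g_I)+bS_2\chi$. Since $g-g_I$ is odd and $\chi$ is even, the two terms are orthogonal in each group. By (4), $\mathrm{Suff}_s(h_p,J_p)=\mathrm{Suff}(g,J_0)$.

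**Explanation (incomprehensiveness).** The difference $h_p-\mathsf E_{J_p}h_p$ equals $(g-\mathsf E_Ig)+aS_1q$. By the permutation symmetry of $g$,
$$\mathbb E[(g-\mathsf E_Ig)q]=\sum_{i\in I}\lambda_i\,\mathbb E[gX_i]=0.$$
By (4), $\mathrm{Comp}_s(h_p,J_p)=\mathrm{Comp}(g,J_0)$.

**Prediction.** We have $\operatorname{Var}Y=2+o(1)$, so $R_0^2\le\operatorname{Var}g\le2\exp(-t/128)$. ∎

## B Proof of the Poincaré Inequality

Throughout this appendix, $I$ ranges over the $r$-subsets of $[n]$, and $N=\binom{n-1}{r-1}$. Pointwise inequalities hold almost everywhere. To apply $\mathsf E_J$ to such an inequality, we apply each of the finitely many operators $\mathsf E_I$ and then set $I=J(z)$.

We use the following special case of Theorem 1.2(a) of Goldstein and Rinott (2007), which extends Reimer's theorem to arbitrary product spaces.

**BKR inequality.** *If each event $A_I$ depends only on $Z_I$, and each event $B_I$ depends only on $Z_{[n]\setminus I}$, then*
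$$\Pr\Big(\bigcup_I(A_I\cap B_I)\Big)\le\Pr\Big(\bigcup_IA_I\Big)\Pr\Big(\bigcup_IB_I\Big).$$

### B.1 Maximal inequalities

For $v\in L^2$, put $v^*=\max_I|v_I|$ and $v^{**}=\max\{v^*,\max_I\mathsf E_Iv^*\}$.

**Lemma B.1.** *For all $v,e\in L^2$:*

- *(a) $\|v^*\|\le2^{r/2}\|v\|$ and $\|v^{**}\|\le2^r\|v\|$.*
- *(b) $\mathbb E\max_I(v_I\,\mathsf E_Iv^*)^2\le8^r\|v\|^4$.*
- *(c) $\mathbb E\max_I\big((v_I-\mathbb Ev)\,\mathsf E_Ie\big)^2\le N\|e\|^2\operatorname{Var}v$.*

*Proof.* Let $U,V$ range over sets of size at most $r$, and put $a_U=(v^U)^2$. Then $\sum_U\mathbb Ea_U\le\|v\|^2$. Cauchy–Schwarz and Jensen give
$$v_I^2\le2^r\sum_{U\subseteq I}a_U,\qquad(\mathsf E_Iv^*)^2\le2^r\sum_V\mathsf E_{V\cap I}a_V.$$
Hence $(v^*)^2\le2^r\sum_Ua_U$ and $(v^{**})^2\le2^r\sum_V\sum_{W\subseteq V}\mathsf E_Wa_V$. Taking expectations proves (a).

The maximum in (b) is at most
$$4^r\sum_{U,V}\ \sum_{W:\,U\cap V\subseteq W\subseteq V}a_U\,\mathsf E_Wa_V.$$
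The two factors in each term depend on the disjoint sets $U$ and $V\setminus W$, so the term has mean $\mathbb Ea_U\,\mathbb Ea_V$. There are at most $2^r$ choices of $W$, which proves (b).

For (c), bound the maximum by the sum over $I$. The two factors are independent, and $\|\mathsf E_Ie\|\le\|e\|$. Finally, $\sum_I\operatorname{Var}v_I\le N\operatorname{Var}v$, because a nonempty set lies in at most $N$ sets $I$. ∎

### B.2 Approximate witnesses

An event has *width $d$* if it is a finite union of events that each depend on at most $d$ coordinates.

**Lemma B.2.** *For $r\ge1$ and $0<\zeta<1$, there is $\eta_0(r,\zeta)\in(0,1)$ such that the following hold for $0<\eta\le\max\{\eta_0(r,\zeta),\,\zeta/\binom nr\}$.*

- *(a) For every event $H$, $\ \Pr\big(H\cap\{\min_I(\mathbf 1_H)_I\le\eta\}\big)\le\zeta$.*
- *(b) For every event $A$ of width $r$, $\ \Pr\big(A^c\cap\{\min_I\mathsf E_I\mathbf 1_{A^c}\le\eta\}\big)\le\zeta$.*

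*Proof.* For a single $I$, each probability is at most $\eta$, by conditioning on $Z_I$ or on $Z_{[n]\setminus I}$. A union bound handles $\eta\le\zeta/\binom nr$. We now find a threshold independent of $n$ for each part, and take $\eta_0$ to be the smaller one.

**Part (a).** Put $v=\mathbf 1_H$. We may assume $\mathbb Ev>\zeta$. Define
$$\theta_0=\zeta,\qquad\tau_j=2^{-r-1}\theta_{j-1},\qquad\theta_j=\zeta\tau_j^{2r}/r^2\qquad(1\le j\le r).$$
Then $\theta_j\le\theta_{j-1}/2$. Call $W$ *critical* at $z$ if it is inclusion-minimal among sets of size at most $r$ that satisfy $v_W(z)\le\theta_{|W|}$. If $v_I(z)\le\theta_r$, then $I$ contains a critical set, and this set is nonempty. Whether $W$ is critical depends only on $Z_W$, so
$$\Pr(H\cap\{W\text{ critical}\})\le\theta_{|W|}\Pr(W\text{ critical}).\tag{5}$$

We next count the critical sets of size $j$. For disjoint $U,V$ with $V\ne\emptyset$, let $v^{V|U}=\sum_{U'\subseteq U}v^{U'\cup V}$. For fixed $z_U$, these are the nonconstant Hoeffding components of $v(z_U,\cdot)$. Say that $V$ is *heavy after $U$* if $|v^{V|U}|\ge\tau_j$. This event depends only on $Z_{U\cup V}$. By orthogonality and Markov's inequality, the expected number of such $V$, given $Z_U$, is at most $\tau_j^{-2}$.

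A *chain* is a sequence of disjoint nonempty sets, each heavy after the union of its predecessors. Successive conditioning shows that the expected number of chains of length $m$ is at most $\tau_j^{-2m}$.

If $W$ is critical of size $j$ and $U\subsetneq W$, then
$$\Big|\sum_{\emptyset\ne V\subseteq W\setminus U}v^{V|U}\Big|=v_U-v_W\ge\theta_{j-1}-\theta_j\ge2^r\tau_j.$$
So some $V\subseteq W\setminus U$ is heavy after $U$. Starting from $U=\emptyset$ and repeating, we write $W$ as the union of a chain of length at most $r$. The expected number of critical sets of size $j$ is therefore at most $r\tau_j^{-2r}$.

Summing (5) over $W$ gives at most $\sum_{j=1}^r\theta_j\,r\tau_j^{-2r}=\zeta$. Thus (a) holds for $\eta\le\theta_r$.

**Part (b).** Given an event $G$ of width $d$, draw independent copies $y^1,\dots,y^m$ of $Z$. Write $z^{i\leftarrow a}$ for $z$ with coordinate $i$ replaced by $a$, and define
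$$G^+=G\cup\bigcup_{i=1}^n\{z:\ z^{i\leftarrow y_i^l}\in G\text{ for all }l\le m\}.$$
For every choice of the samples, $G^+$ has width $md$.

Let $q_i=\mathsf E_{\{i\}}\mathbf 1_{G^c}$, which does not depend on $Z_i$. Then
$$
\begin{aligned}
\mathbb E_y\Pr(G^+\setminus G)&\le\sum_i\mathbb E[\mathbf 1_{G^c}(1-q_i)^m]=\sum_i\mathbb E[q_i(1-q_i)^m]\\
&=\mathbb E\Big[\mathbf 1_G\sum_iq_i(1-q_i)^{m-1}\Big]\le\frac dm.
\end{aligned}\tag{6}
$$
For the last step, note that at a point of $G$ some $d$ coordinates guarantee membership, and $q_i=0$ for every other coordinate. Also $q(1-q)^{m-1}\le1/m$ on $[0,1]$.

Start from $G_0=A$ and $d_0=r$. For $j=1,\dots,r$, form $G_j=G_{j-1}^+$ with $m_j=\lceil2rd_{j-1}/\zeta\rceil$ fresh samples, and put $d_j=m_jd_{j-1}$. By (6),
$$\mathbb E_y\Pr(G_r\setminus A)\le\zeta/2.$$

Now let $\eta\le1/(2m_1\cdots m_r)$, and suppose $\mathsf E_I\mathbf 1_{A^c}(z)\le\eta$ for some $I=\{i_1,\dots,i_r\}$. For each $j$, replace coordinate $i_j$ of $z$ by that coordinate of one of the samples from round $j$. This gives $m_1\cdots m_r$ points, each distributed as $z$ with $I$ resampled. With probability at least $1/2$, all of them lie in $A$.

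In that case, restoring coordinate $i_1$ gives points of $G_1$, then restoring $i_2$ gives points of $G_2$, and finally $z\in G_r$. By Fubini's theorem, the probability in (b) is at most $2\,\mathbb E_y\Pr(G_r\setminus A)\le\zeta$. ∎

### B.3 Proof for Theorem 5.1

We may assume $\mathbb Ef=0$ and $\operatorname{Var}f=1$. Let $\varepsilon>0$ be any number with $\varepsilon^2\ge\mathrm{Comp}(f,J)+N\,\mathrm{Suff}(f,J)$. It suffices to prove $1\le K\varepsilon^2$. Put
$$e=|f-f_J|,\qquad c=|f-\mathsf E_Jf|,\qquad\kappa=2^{-3r-4}.$$
Then $\|c\|\le\varepsilon$ and $\|e\|\le\sqrt N\|e\|\le\varepsilon$.

Choose a quantile $T$ with $\Pr(f>T)\le\kappa\le\Pr(f\ge T)$, and choose $T'$ in the same way for $-f$. Each step below also applies to $-f$ and $T'$.

**Step 1: The tail above $T$ is small.** Let $w=(f-T)_+$. Since $f-T\le w$ and $w\ge0$,
$$w\le w_J+e\le w^*+e,\qquad w\le\mathsf E_Jw+c\le\mathsf E_Jw^*+\mathsf E_Je+c.\tag{7}$$
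Taking the smaller of the two bounds gives
$$
\begin{aligned}
w&\le\min\{w_J,\mathsf E_Jw^*\}+\min\{w_J,\mathsf E_Je\}+e+c\\
&\le\sqrt{w_J\,\mathsf E_Jw^*}+\mathbb Ew+\sqrt{|w_J-\mathbb Ew|\,\mathsf E_Je}+e+c.
\end{aligned}
$$
Take $L^2$ norms on the event $\{w>0\}$, which has probability at most $\kappa$.

- By Cauchy–Schwarz and Lemma B.1(b), the first term contributes at most $(8^r\kappa)^{1/4}\|w\|=\|w\|/2$.
- The second contributes at most $\mathbb Ew\le\sqrt\kappa\,\|w\|\le\|w\|/8$.
- By Lemma B.1(c), the third contributes at most $\sqrt{\varepsilon\|w\|}\le\|w\|/8+2\varepsilon$.

Thus $\|w\|\le\frac34\|w\|+4\varepsilon$, and
$$\|w\|\le16\varepsilon.\tag{8}$$

**Step 2: The quantiles are away from the mean.** Assume $\varepsilon\le\kappa/64$. We claim that
$$T\ge\kappa/4\qquad\text{and}\qquad T'\ge\kappa/4.\tag{9}$$
By symmetry, suppose $\|f_+\|\ge2^{-1/2}$. Since $f_+\le T_++w$, (8) gives $T\ge1/2$. Then $\mathbb Ef_-=\mathbb Ef_+\ge\kappa/2$. Applying (8) to $-f$ gives $\mathbb Ef_-\le T'_++16\varepsilon$, so $T'\ge\kappa/4$.

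**Step 3: The probability near $T$ grows.** Continue to assume $\varepsilon\le\kappa/64$. Set
$$\zeta=\frac{\kappa^4}{576},\qquad\eta=\max\Big\{\eta_0(r,\zeta),\ \zeta\big/\tbinom nr\Big\},\qquad\delta_0=\frac{432\,\varepsilon}{\kappa^3}.$$
Let $u=(T-f)_+$ and $p(\delta)=\Pr(u\le\delta)$. We prove that
$$p(\delta)-\zeta\le\big(p(2\delta/\eta^2)+2\zeta\big)^2\qquad\text{whenever }\delta_0\le\delta\le\kappa/16.\tag{10}$$

Let $Q=\max_I|f_I|\,\mathsf E_Ie$. Lemma B.1(c) gives $\|Q\|\le\varepsilon$. Define
$$\Delta=e+c+w^{**}+8Q/\kappa,\qquad F=\{u\le\delta,\ \Delta\le\delta/2\}.$$
By (8) and Lemma B.1(a), $\|\Delta\|\le(2+16\cdot2^r+8/\kappa)\varepsilon\le9\varepsilon/\kappa$. Markov's inequality for $\Delta^2$ then gives $\Pr(F)\ge p(\delta)-\zeta$.

Put $u_*=\min_Iu_I$. The identity $u=T-f+w$ and (7) yield
$$u_*\le u_J\le u+e+w^*,\qquad\mathsf E_Ju\le u+c+\mathsf E_Jw^*+\mathsf E_Je.$$
Applying $\mathsf E_J$ to the bound on $u_*$ and using the second inequality, we get
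$$\mathsf E_Ju_*\le u+c+2w^{**}+2\,\mathsf E_Je.$$
On $F$, (9) gives $f_J\ge T-u-e\ge\kappa/8$, so $\mathsf E_Je\le8Q/\kappa$. Therefore
$$u_J\le2\delta\quad\text{and}\quad\mathsf E_Ju_*\le u+2\Delta\le2\delta\qquad\text{on }F.\tag{11}$$

Define the events
$$A_I=\{u_I\le2\delta/\eta\},\quad A=\bigcup_IA_I,\qquad B_I=\{\mathsf E_I\mathbf 1_{A^c}\le\eta\},\quad B=\bigcup_IB_I.$$
Since $\mathbf 1_{A^c}\le\eta u_*/(2\delta)$, (11) shows that $F\subseteq\bigcup_I(A_I\cap B_I)$. The BKR inequality gives $\Pr(F)\le\Pr(A)\Pr(B)$.

The event $A$ has width $r$, so Lemma B.2(b) gives $\Pr(B)\le\Pr(A)+\zeta$. Next let $H=\{u>2\delta/\eta^2\}$. On $A_I$ we have $(\mathbf 1_H)_I\le\eta^2u_I/(2\delta)\le\eta$. Lemma B.2(a) gives $\Pr(A\cap H)\le\zeta$, and hence $\Pr(A)\le p(2\delta/\eta^2)+\zeta$. Together these bounds prove (10).

**Step 4: Iteration.** Let $L=\lceil\log_2(6r+8)\rceil$, $\delta_j=\delta_0(2/\eta^2)^j$ and $p_j=p(\delta_j)$. Suppose, for a contradiction, that $\delta_L\le\kappa/16$. Then $\varepsilon\le\kappa/64$, so Steps 2 and 3 apply.

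Each $p_j$ is at least $\kappa$. For $j<L$, (10) gives
$$p_{j+1}\ge\sqrt{p_j}-3\sqrt\zeta=\sqrt{p_j}-\kappa^2/8\ge(1-\kappa/8)\sqrt{p_j}.$$
Thus $\ln(1/p_{j+1})\le\frac12\ln(1/p_j)+\kappa/4$, and
$$\ln(1/p_L)\le2^{-L}(3r+4)\ln2+\kappa/2<\ln2.$$
Since $T-\delta_L>0$ by (9), we obtain $\Pr(f>0)\ge p_L>1/2$. The same argument for $-f$ gives $\Pr(f<0)>1/2$, a contradiction.

**Final result.** We conclude that $\delta_L>\kappa/16$, that is,
$$1<\big[6912\,\kappa^{-4}(2/\eta^2)^L\big]^2\varepsilon^2.$$
Since $\eta\ge\eta_0(r,\zeta)$, the coefficient of $\varepsilon^2$ is at most a constant $C_r$. Since $\eta\ge\zeta/\binom nr$, it is also at most $\big(2^r\binom nr\big)^{C\log(2r)}$ for an absolute constant $C$. ∎

## C Proofs of Optimality

### C.1 Proof for Theorem 5.2

Use a bit $X_0$ and $r-1$ blocks as in Appendix A.2, with $M=\Theta_r(n)$ and $M\ge4$. Fix a nonzero syndrome $v_0$, and put
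$$\xi=\mathbf 1\{\sigma=0\}-\mathbf 1\{\sigma=v_0\},\qquad f=X_0+2^{r-1}\prod_{a=1}^{r-1}\xi(X^{(a)}).$$
Then $\operatorname{Var}f\ge1$ and $|f|\le2^r$. Like $\psi$, the function $\xi$ is homogeneous of degree $M/2\ge2$.

If a block has $\sigma\in\{0,v_0\}$, averaging $\xi$ over any one bit other than $v_0$ gives a value of magnitude $1/2$. Otherwise, call the block *free*. In a free block $\xi=0$, averaging over bit $\sigma$ gives $1/2$, and averaging over bit $\sigma+v_0$ gives $-1/2$.

Suppose that the input $x$ has a free block, so that $f(x)=x_0$. We can choose one bit in each block so that the product of the averages is $2^{1-r}x_0$. Let $J(x)$ consist of these bits and $X_0$. Then $\mathsf E_Jf(x)=x_0$. Also $f_J(x)=x_0$, because $\xi$ has mean zero given any single bit. Both errors therefore vanish at $x$.

The remaining inputs have probability $(2/M)^{r-1}$. Defining $J$ arbitrarily on them proves the claim. ∎

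### C.2 Proof for Corollary 5.3

By (1), $\mathrm{Comp}(h_0,J_0)\le\binom tr\operatorname{Var}h_0$. Lemma B.1(a), applied to $h_0-\mathbb Eh_0$, gives
$$\mathrm{Suff}(h_0,J_0)\le(1+2^{r/2})^2\operatorname{Var}h_0\le2^{r+2}\operatorname{Var}h_0.$$
Apply Theorem 5.1 to $h_p$ and substitute
$$\mathrm{Comp}(h_p,J_p)=\mathrm{Comp}(h_0,J_0)+\mathrm{BoP}_{\rm incomp},\qquad\mathrm{Suff}(h_p,J_p)=\mathrm{Suff}(h_0,J_0)-\mathrm{BoP}_{\rm suff}.$$
This proves the inequality in the corollary.

Under invisibility both benefits vanish, so $\Lambda\le K\big(\binom tr+2^{r+2}N\big)$. This is $O_r(t^r)$ for $k\le t$, and $\exp(O(t\log t))$ for $k=2$ and $r=t/2$. The lower bounds follow from Theorem 4.2, with any further attributes left unused, and from Theorem 4.3. ∎
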